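# Logarithmically many comparisons for recommendation by partial ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender by partial ranking questions a user about some witness products, matches her with a member of a small committee, and returns that member's favorites. For $\theta$ classes of users, Hémon, Largillier and Peyronnet have every user sort $\sqrt\theta$ products. Their analysis treats the classes as uniformly random.

We show that $O(\gamma^{-1}\ln(\theta/\eta))$ adaptive comparisons per user, and a committee of at most $\theta$ members, serve all users with probability $1-\eta$. The only hypothesis is deterministic: users with different favorites never put more than $w^{1-\gamma}$ of the $w$ witness products in the same order. The bound is optimal for polynomially small $\eta$, and it extends to classes whose users are only close to each other. For the original one-round protocol, we find the optimal number of witness products under perturbed preferences. In the uniform case it is $\Theta(\ln\theta/\ln\ln\theta)$.

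## 1 Introduction & related work

Collaborative filtering predicts what a user will like from the opinions of similar users. Before it can do so, it must find out who those users are. The questions asked for this purpose are a cost that every newcomer pays.

Hémon, Largillier and Peyronnet [1] study this cost when users fall into $\theta$ classes, each with its own ranking of the products and with at least a fraction $1/(q\theta)$ of the users. Their main theorem uses a committee of $q\theta\ln(\theta/\varepsilon)$ users and about $\sqrt\theta$ witness products, which everybody sorts. It gives a good recommendation with probability $1-\varepsilon-o(1)$, in time $O(\theta^{3/2}\ln(\theta/\varepsilon))$. The proof treats the orders of the classes as independent and uniform. Some hypothesis is needed, since the statement fails for arbitrary classes (Proposition 4).

Our main result, Theorem 1, replaces randomness by a bound on the length of common subsequences, and needs nothing about class sizes. In the setting of [1], at failure probability $1/\theta$, it has the following effects.

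- The comparisons per user drop from $\Theta(\sqrt\theta\ln\theta)$ to $O(\ln\theta)$.
- The time per user drops from $O(\theta^{3/2}\ln\theta)$ to $O(\ln\theta)$, after preprocessing.
- The committee drops from $\Theta(q\theta\ln\theta)$ members to at most $\theta$.

The same bounds hold when an adversary fixes the utilities of the $n$ products and they are then perturbed by noise of width only $n^{-1+c}$, for fixed $c>0$ and $\ln\theta\le n^{1-c}$. Our questions are adaptive, and Theorem 5 shows that in this generality they must be. For uniform classes adaptivity can be dropped: one sort of $O(\ln\theta/\ln\ln\theta)$ products is enough (Theorem 3).

Committees were used earlier in [2, 3], with ratings. Carmel and Patt-Shamir [4] reconstruct whole preferences from comparisons in a distributed setting. Bresler and Karzand [5] identify a user's class with logarithmically many ratings when the classes have independent random binary tastes. The analogous method for rankings asks random pairs. It takes $O(\delta^{-1}\ln\theta)$ comparisons if classes disagree on a fraction $\delta$ of the pairs, but under our hypothesis $\delta$ can be as small as $w^{\gamma-1}$. Dasgupta, Lee and Long [6] show that greedy questioning is within a logarithmic factor of the optimum, whatever that optimum is. Mao and Wu [7] recover a mixture of rankings from population statistics of groups of $\lfloor\log_2\theta\rfloor+1$ comparisons, which is a different task from classifying one user.

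Recognizing one of $\theta$ known orders of $w$ products is also a sorting problem. For an arbitrary family, Fredman [8] needs $\log_2\theta+2w$ comparisons. Logarithmic bounds are known for structured families, such as all linear extensions of a poset [9] or, on average, rankings from a low-dimensional embedding [10]. The closest tool for our hypothesis is sortedness testing [11, 12]. Its usual guarantee is that a suitable random pair exposes a far order with probability $\Omega(1/\ln w)$, which would lead to $O(\ln\theta\ln w)$ comparisons. Lemma 1, which we have not found in the literature, raises this probability to $\gamma/2$. Theorem 4 shows that the resulting dependence on $\gamma$ is the right one.

Section 2 gives the model. Section 3 explains how to choose the comparisons and the witness products. Section 4 contains the recommenders, and Section 5 the lower bounds.

## 2 Framework and principle of the method

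### 2.1 Modeling of users and products

There are $m$ users and a set $\mathcal P$ of $n$ products. Each user $u$ ranks $\mathcal P$ without ties. The set of her $r$ first products is $\mathcal F_r(u)$, where $r$ is a fixed constant. The first definition follows [1].

**Definition 1.** *A recommendation is a set of $r$ products. It is good for $u$ if it meets $\mathcal F_r(u)$. Two users are $r$-equivalent if $\mathcal F_r(u)=\mathcal F_r(v)$. They are in the same class if they have the same ranking.*

The recommender knows a bound $\theta\ge2$ on the number of classes, and a target failure probability $\eta\in(0,1)$. It uses a witness set $W\subseteq\mathcal P$ of size $w\ge 2$. Members of the committee $C$ sort $W$ and name their favorites. Other users only compare products of $W$.

We write $\pi_u$ for the order of $W$ given by $u$. For two orders $\sigma,\tau$ of one set, $\operatorname{lcs}(\sigma,\tau)$ is the size of the largest subset that they order identically.

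**Definition 2.** *Let $0<\gamma\le1$. The set $W$ is $\gamma$-separating if $\operatorname{lcs}(\pi_u,\pi_v)\le w^{1-\gamma}$ whenever $u$ and $v$ are not $r$-equivalent.*

Separated users may agree on almost all pairs. For example, reversing consecutive blocks of $w^\gamma$ products brings lcs down to $w^{1-\gamma}$, and changes at most a fraction $w^{\gamma-1}$ of the pairs.

To relate this condition to random classes, we use the bounded-density model of smoothed analysis [13].

**Definition 3.** *Let $\phi\ge1$. The classes are $\phi$-smooth if each of the $\theta$ classes ranks the products by utilities in $[0,1]$, and these $\theta n$ utilities are independent, with arbitrary densities bounded by $\phi$.*

The uniform classes of [1] are the case $\phi=1$. Adversarial utilities with uniform noise of width $1/\phi$ are $\phi$-smooth.

### 2.2 Principle of the method

We keep the set $S$ of members who agree with all the answers of the user so far. If some pair splits $S$ evenly enough, we ask it. Otherwise the majority opinion of $S$ is a total order, and some member is close to it. We note this member as a guess, and test the user against the majority order on one random pair. Testing against the majority is a standard idea in query learning [14].

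The work lies in choosing the pair so that a wrong guess eliminates a fraction $\Omega(\gamma)$ of $S$ on average. After enough steps, either most guesses were right, or $S$ is empty. In the second case the user belongs to a new class, and she joins the committee.

## 3 Recommendation under partial information

### 3.1 Choice of the comparisons

**Definition 4.** *Let $\rho$ be an order of $W$. The distribution $H_\rho$ picks the products in positions $i<j$ of $\rho$ with probability*
$$\frac{1}{\ln w!}\,\ln\Big(1+\frac1{j-i}\Big).$$
*We write $d_\rho(\sigma)$ for the probability that $\sigma$ and $\rho$ disagree on a pair drawn from $H_\rho$.*

These probabilities add up to 1, because $\sum_{j>i}\ln(1+\frac1{j-i})=\ln(w-i+1)$.

**Lemma 1.** *For all orders $\rho,\sigma,\tau$ of $W$,*
$$\operatorname{lcs}(\sigma,\tau)\ \ge\ w^{\,1-2d_\rho(\sigma)-2d_\rho(\tau)}.$$

*Proof.* See the appendix.

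Let $\lambda$ be a distribution on orders of $W$. For an order $\pi$ and a pair $e$, let $\lambda(\pi,e)$ be the total weight of the orders that disagree with $\pi$ on $e$. The next statement assumes nothing about $\lambda$.

**Proposition 1 (guess or split).** *Let $0<\gamma\le1$.*

*(a) There are an order $\sigma$ in the support of $\lambda$, called the guess, and a distribution $D$ on pairs, such that every $\pi$ with $\operatorname{lcs}(\pi,\sigma)\le w^{1-\gamma}$ satisfies*
$$\mathbb E_{e\sim D}\,\lambda(\pi,e)\ge\gamma/5 .$$

*(b) If $w^\gamma\ge4$, the same holds with $\gamma/10$ in place of $\gamma/5$, for a distribution $D$ under which each product belongs to $e$ with probability at most $8/w$.*

*Proof.* (a) Suppose that on some pair both answers have weight at least $\gamma/5$. Then we let $D$ pick this pair, and any guess works.

Otherwise, the minority on every pair has weight less than $\gamma/5$. The majority tournament has no directed triangle: every order would be in the minority on one of its three pairs, while $3\gamma/5<1$. So the tournament is a total order $\rho$. Take $D=H_\rho$, and let $\sigma$ minimize $d_\rho$ on the support of $\lambda$.

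The $\lambda$-average of $d_\rho$ equals the $H_\rho$-average of the minority weight, so $d_\rho(\sigma)<\gamma/5$. If $\operatorname{lcs}(\pi,\sigma)\le w^{1-\gamma}$, Lemma 1 gives
$$d_\rho(\pi)+d_\rho(\sigma)\ge\gamma/2. \tag{1}$$
Hence $\pi$ disagrees with $\rho$ on $e$ with probability at least $3\gamma/10$. When it does, $\lambda(\pi,e)\ge4/5$. The expectation is thus at least $6\gamma/25\ge\gamma/5$.

(b) Take a maximal matching among the pairs on which both answers have weight at least $\gamma/10$. If it has at least $w/4$ pairs, let $D$ be uniform on it, with any guess.

Otherwise the set $W'$ of unmatched products has size $w'>w/2$. Define $\gamma'$ by $(w')^{1-\gamma'}=w^{1-\gamma}$. Then
$$1\ge\gamma'\ge\frac{\gamma\ln w-\ln2}{\ln w}\ge\frac\gamma2 .$$
By maximality, every pair in $W'$ has minority weight less than $\gamma/10\le\gamma'/5$. Restricting orders to $W'$ cannot increase lcs. So the second case of (a), applied on $W'$ with $\gamma'$, gives the bound $\gamma'/5\ge\gamma/10$. Finally, since $w'!\ge (w')^{w'/2}$, the product in position $i$ belongs to $e$ with probability
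$$\frac{\ln i+\ln(w'-i+1)}{\ln w'!}\le\frac4{w'}\le\frac8w .\qquad\square$$

### 3.2 Cardinality of the witness set

A $\phi$-smooth class puts $k$ given products in a given order with probability at most $\phi^k/k!$. Indeed, the corresponding region of $[0,1]^k$ has volume $1/k!$. Now take two classes and a fixed set of $N$ products. Conditioning on the first class and summing over the $k$-subsets gives
$$\Pr[\operatorname{lcs}\ge k]\le\binom Nk\frac{\phi^k}{k!}. \tag{2}$$

**Proposition 2.** *Let the classes be $\phi$-smooth and let $0<\gamma<1/2$. Any fixed set $W$ with $w^{1-2\gamma}\ge e^3\phi+\ln(\theta^2/\eta)$ is $\gamma$-separating with probability at least $1-\eta$.*

*Proof.* Take $N=w$ and $k=\lceil w^{1-\gamma}\rceil$. The right side of (2) is at most $(e^2w\phi/k^2)^k\le e^{-k}\le\eta/\theta^2$. Sum over the pairs of classes. $\square$

If every user sorts $W$, the orders of the classes only have to be distinct, and a smaller set will do.

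**Lemma 2.** *Let $\sigma,\tau$ be orders of $2\ell$ products with $\operatorname{lcs}(\sigma,\tau)\le\ell$, and let $w\le\ell$. They order a uniformly random $w$-subset identically with probability at most $e^{-w(w-1)/(4\ell)}$.*

*Proof.* See the appendix.

**Proposition 3.** *Let the classes be $\phi$-smooth, with $n\ge62\phi$. Let $W$ be a uniformly random set of $w\le n$ products, where*
$$w\ln(1+w/\phi)\ge248\ln(\theta^2/\eta). \tag{3}$$
*With probability at least $1-\eta$, no two classes order $W$ identically.*

*Proof.* It suffices to show that two given classes agree on $W$ with probability at most $2\exp(-\frac1{248}w\ln(1+w/\phi))$.

If $w\ge9\phi$, then (2) with $N=k=w$ bounds this probability by $(e\phi/w)^w$. This is enough, because $\ln(x/e)\ge\frac12\ln(1+x)$ for $x\ge9$.

If $w<9\phi$, let $\ell=\lceil30\phi\rceil\le31\phi$. Draw first a uniform set of $2\ell$ products, and then $W$ inside it. By (2), the lcs on the larger set exceeds $\ell$ with probability at most $(4e\phi/\ell)^\ell\le e^{-30\phi}$. By Lemma 2, the classes agree on $W$ with probability at most
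$$e^{-30\phi}+e^{-w^2/(248\phi)}\le2e^{-w^2/(248\phi)}.$$
We conclude with $w/\phi\ge\ln(1+w/\phi)$. $\square$

## 4 Recommenders

Users are served one after another, in any order. Times are counted with unit-cost real arithmetic and random numbers. We have not optimized the constants.

The main recommender may start from the random committee of [1], or from no committee at all.

**Initialization case 1**
- Draw $\lceil q\theta\ln(\theta/\varepsilon)\rceil$ users independently and uniformly, and have them sort $W$.
- Put in $C$ one user for each order obtained.

**Initialization case 2**
- Set $C=\emptyset$.

Let $T=\lceil\frac{10}\gamma\ln(\theta^3/\eta)\rceil$. The *question tree* of $C$ is built as follows.

- The root holds $C$. A node that holds the empty set is a leaf.
- At a node of depth less than $T$ that holds $S\neq\emptyset$, apply Proposition 1(a) to the uniform distribution on the orders of $S$. Store the guessed member and one pair, freshly drawn from $D$. The two children hold the members of $S$ who give each of the two answers on this pair.
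- A nonempty node of depth $T$ is a leaf. Its label is the most frequent set $\mathcal F_r(c)$ among the $T$ guesses $c$ on its path.

**Algorithm 1**

Input: a user $u$. Output: $r$ products.

1. Walk down the tree, asking $u$ the pair stored at each node.
2. At a nonempty leaf, output its label.
3. At an empty leaf, add $u$ to $C$, output the favorites that she names, and rebuild the tree.

**Theorem 1.** *Suppose that there are at most $\theta$ classes, of arbitrary sizes, and that $W$ is $\gamma$-separating. With either initialization, Algorithm 1 has the following properties.*

1. *With probability at least $1-\eta$, every user $u$ receives exactly $\mathcal F_r(u)$.*
2. *The committee never has more than $\theta$ members.*
3. *Serving a user who is not recruited takes $T=O(\gamma^{-1}\ln(\theta/\eta))$ comparisons and time $O(T)$.*
4. *Building all the trees takes time $O(\theta^2w^2T)$.*

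*In case 1, if each class has at least $m/(q\theta)$ users, then with probability at least $1-\varepsilon$ nobody is recruited after the initialization.*

*Proof.* A user who orders $W$ like a member follows that member down the tree, so she never reaches an empty leaf. Members therefore have distinct orders, which proves property 2. Property 3 holds by construction. For the last claim, the sample misses some class with probability at most $\theta(1-\frac1{q\theta})^{q\theta\ln(\theta/\varepsilon)}\le\varepsilon$.

For property 1, fix a nonempty committee and a user $u$, and reveal the random pairs along her path one at a time. Let $S_j$ be the set held after $j$ steps. Call a guess *wrong* if it is not $r$-equivalent to $u$, and let $N_j$ count the wrong guesses in the first $j$ steps. Both stay constant once an empty leaf is reached. Put
$$M_j=|S_j|\,(1-\gamma/5)^{-N_j}.$$

The guess of step $j$ is determined before its pair is drawn. If it is wrong, Definition 2 and Proposition 1(a) show that the conditional expectation of $|S_j|$ is at most $(1-\gamma/5)|S_{j-1}|$. If it is right, we still have $|S_j|\le|S_{j-1}|$. Thus $(M_j)$ is a nonnegative supermartingale, with $M_0\le\theta$.

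Suppose that $u$ receives a set other than $\mathcal F_r(u)$. Then $S_T\ne\emptyset$. Moreover $N_T\ge T/2$, since all right guesses vote for $\mathcal F_r(u)$. Hence $M_T\ge e^{\gamma T/10}\ge\theta^3/\eta$. By Markov's inequality, this has probability at most $\eta/\theta^2$.

Users of one class follow the same path. So a new tree, conditionally on the past, errs on some user with probability at most $\eta/\theta$. At most $\theta$ trees are built for nonempty committees, and property 1 follows.

At a node, the answer counts, the majority order and the values $d_\rho$ take time $O(|S|w^2)$. The sets on one level are disjoint, so one tree and its labels take time $O(\theta w^2T)$. This proves property 4. $\square$

Separation enters the proof only through (1). Suppose that we allow some non-equivalent users to violate Definition 2, provided that they disagree on at least a fraction $\gamma/2$ of the pairs. Replacing $H_\rho$ by its average with the uniform distribution gives (1) with $\gamma/4$ on the right in both cases. Theorem 1 then holds with $\gamma/2$, so it also covers the classes that random pairs can handle.

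**Corollary 1.** *Fix $0<\gamma<1/2$, and let the classes be $\phi$-smooth. Let $W$ be any fixed set of*
$$w=\big\lceil(e^3\phi+\ln(\theta^2/\eta))^{1/(1-2\gamma)}\big\rceil\le n$$
*products. With probability at least $1-2\eta$, Algorithm 1 gives every user her favorites. Outside a committee of at most $\theta$ members, it uses $O(\ln(\theta/\eta))$ comparisons and time per user, independently of $\phi$, $n$ and $m$.*

*Proof.* Combine Proposition 2 and Theorem 1. $\square$

The second recommender does not require any two users to have the same ranking. It lowers the weight of a dissenting member instead of removing her, as in [15, 16]. It starts from $C=\emptyset$ and uses $T'=\lceil\frac{160}\gamma\ln(\theta/\eta)\rceil$.

**Algorithm 2**

Input: a user $u$. Output: $r$ products.

1. If $C=\emptyset$, go to step 4. Otherwise give every member weight 1.
2. Repeat $T'$ times: apply Proposition 1(b) to the normalized weights, record the guess, ask a pair drawn from $D$, and halve the weights of the members who disagree with $u$.
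3. If the total weight is at least $e^{-\gamma T'/80}$, output the favorites of the most frequently guessed member and stop.
4. Have $u$ sort $W$. If some member $c$ has $\operatorname{lcs}(\pi_u,\pi_c)>w^{1-\gamma}$, output $\mathcal F_r(c)$. Otherwise add $u$ to $C$ and output her favorites.

**Theorem 2.** *Let $w^\gamma\ge4$. Suppose that the users, in any number of classes, can be split into at most $\theta$ groups such that:*

- *two users of the same group share a favorite and have lcs at least $(1-\gamma/1280)w$ on $W$;*
- *two users of different groups have lcs at most $w^{1-\gamma}$ on $W$.*

*Then the committee of Algorithm 2 has at most $\theta$ members, and each user gets a good recommendation with probability at least $1-\eta$. A user whose group is represented in $C$ answers only $T'$ comparisons, with probability at least $1-\eta$.*

*Proof.* The test of step 4 succeeds exactly when $c$ is in the group of $u$. So that step always gives a good recommendation, and $C$ has at most one member per group.

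Let $Z_j$ be the total weight after $j$ comparisons. Let $N_j$ count the guesses so far that lie outside the group of $u$. By Proposition 1(b), $Z_j(1-\gamma/20)^{-N_j}$ is a supermartingale, with initial value at most $\theta$. A bad output at step 3 requires $N_{T'}\ge T'/2$ and $Z_{T'}\ge e^{-\gamma T'/80}$. The supermartingale is then at least $e^{\gamma T'/80}$, which has probability at most $\theta e^{-\gamma T'/80}\le\eta$.

Now let $c\in C$ be in the group of $u$. Every pair on which they disagree meets a fixed set of at most $\gamma w/1280$ products. At each step, they therefore disagree with conditional probability at most $\gamma/160$. Their number $K$ of disagreements satisfies $\mathbb E\,2^K\le e^{\gamma T'/160}$. Since $Z_{T'}\ge2^{-K}$, step 4 is reached only if $2^K>e^{\gamma T'/80}$. This has probability at most $e^{-\gamma T'/160}\le\eta$. $\square$

The last recommender keeps the one-round protocol of [1]. It starts from $C=\emptyset$ and stores the members' orders of $W$ in a trie.

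**Algorithm 3**

Input: a user $u$ with her order $\pi_u$. Output: $r$ products.

1. If a member $c$ has $\pi_c=\pi_u$, output $\mathcal F_r(c)$.
2. Otherwise add $u$ to $C$ and output her favorites.

**Theorem 3.** *Under the hypotheses of Proposition 3, Algorithm 3 gives every user her favorites with probability at least $1-\eta$. It recruits at most $\theta$ members, and a lookup takes time $O(w)$. With $L=\ln(\theta^2/\eta)$, the least $w$ that satisfies (3) is*
$$O\big(\sqrt{\phi L}\big)\ \text{ if }L\le\phi,\qquad O\Big(\frac{L}{\ln(1+L/\phi)}\Big)\ \text{ if }L\ge\phi .$$

*Proof.* Members have distinct orders, so there are at most $\theta$ of them. On the event of Proposition 3, equal orders of $W$ imply equal classes. The first estimate follows from $\ln(1+x)\ge\frac12\min(x,1)$. The second follows from $x/\ln(1+x)\ge\sqrt{1+x}$, with $x=L/\phi$. $\square$

## 5 Lower bounds

Our lower bounds hold even for an *informed* recommender. It knows the $\theta$ rankings in full, and it must serve a user from a uniformly random class without recruiting her. This is the situation of an ordinary user once the committee is complete. By averaging over the random choices, we may assume that the recommender is deterministic.

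We first show that a hypothesis on the classes cannot be avoided.

**Proposition 4.** *If $n\ge r\theta$, there are $\theta$ classes on which every informed recommender that shows at most $s$ products succeeds with probability at most $(s+r)/\theta$.*

*Proof.* Fix a ranking $\rho$ and disjoint $r$-sets $F_1,\dots,F_\theta$. Class $i$ is $\rho$ with $F_i$ moved to the top. Run the recommender on the answers of $\rho$. It shows or recommends at most $s+r$ products. A class whose $F_i$ avoids them gives the same answers, and gets a bad recommendation. $\square$

With $s=\lceil\sqrt\theta\rceil$, this success probability tends to 0.

We turn to the bound of Theorem 1. The construction uses orders obtained by flipping binary digits, which also appear in [12, 17].

**Theorem 4.** *Let $n$ be a sufficiently large power of 4. Suppose that $n^{11/12}\le n^{1-\gamma}\le n-n^{11/12}$ and $(\gamma^{-1}\ln n)^3\le\theta\le n$. There are $\theta$ classes for which $W=\mathcal P$ is $\gamma$-separating and the following holds. For every $t\le\ln\theta/(18\gamma)$, every informed recommender that asks at most $t$ comparisons fails with probability at least $\frac14e^{-9\gamma t}$.*

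*Proof.* The hypotheses give $\gamma\le1/12$ and $1/\gamma\le n^{1/12}\ln n$. Write $n=4^d$ and $\beta=6\gamma\le1/2$. The products are the couples $(b,x)$, with a block $b\in\{1,\dots,2^d\}$ and a word $x\in\{0,1\}^d$. Let $\rho$ be their lexicographic order.

Draw the classes independently, as follows. For each block $b$, choose a mask $a_b\in\{0,1\}^d$ with independent bits, each equal to 1 with probability $\beta$. Order the products lexicographically by $(b,x\oplus a_b)$. Then move a uniformly random $r$-set to the top.

*Separation.* Take two classes, with masks $a$ and $a'$, before the favorites are moved. Let $h_b$ be the Hamming distance between $a_b$ and $a'_b$. Two products of block $b$ whose words coincide wherever the masks coincide are ordered oppositely. So a common subsequence has at most $2^{d-h_b}$ products in block $b$.

The $\sqrt n$ variables $2^{-h_b}\in[0,1]$ are independent, with mean
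$$(1-\beta(1-\beta))^d\le e^{-3\gamma d}\le n^{-2\gamma}.$$
Moving the favorites adds at most $2r$ to lcs. By Hoeffding's inequality, except with probability $e^{-2n^{1/4}}$,
$$\operatorname{lcs}/n\le n^{-2\gamma}+n^{-1/8}+2r/n\le n^{-\gamma}.$$
The last step uses $n^{-\gamma}(1-n^{-\gamma})\ge\frac12n^{-1/12}$. Since $\theta\le n$, all pairs of classes are separated with probability $1-o(1)$.

*Hidden classes.* Fix a list of $t$ pairs and an $r$-set $R$. Call a class *hidden* if it agrees with $\rho$ on these pairs and its favorites avoid $R$.

The favorites avoid $R$ and all the listed products with probability at least $1-r(2t+r)/n\ge1/2$. Given this, each pair agrees with $\rho$ unless one particular mask bit is 1. As $1-\beta\ge4^{-\beta}$, a class is hidden with probability at least
$$\tfrac12(1-\beta)^t\ge p_t:=\tfrac12e^{-9\gamma t}\ge\tfrac12\theta^{-1/2}.$$
By Chernoff's bound, fewer than $\theta p_t/2$ classes are hidden with probability at most $e^{-\sqrt\theta/16}$.

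The number of choices of $t$, the list and $R$ has logarithm $O(\gamma^{-1}\ln\theta\ln n)=O(\theta^{1/3}\ln\theta)$. So with probability $1-o(1)$, every choice leaves at least $\theta p_t/2$ hidden classes.

Fix classes with both properties. Run the recommender on the answers of $\rho$, and take its list of pairs (padded to length $t$) and its output $R$. It fails on every hidden class. $\square$

For fixed $a>0$ and $\eta=\theta^{-a}$, it follows that $\Omega(\gamma^{-1}\ln(\theta/\eta))$ comparisons are necessary in this range, which matches Theorem 1. When $\gamma\ge1/12$, counting gives the same order whenever the favorite sets are disjoint, since $t$ comparisons then serve at most $r2^t$ classes.

Finally, condition (3) is tight up to its constant when $\theta^{-O(1)}\le\eta<1/4$.

**Theorem 5.** *Let $\theta$ be a sufficiently large tenth power, let $n=\theta^3$, and let $\phi\le\theta^{3/2}$ be a positive integer. There is a distribution of $\phi$-smooth classes for which the following holds with probability $1-o(1)$. Every informed recommender that chooses a set $W$ with*
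$$w\ln(1+w/\phi)\le\tfrac1{160}\ln\theta ,$$
*and sees only the user's order of $W$, fails with probability at least $1/3$.*

*Proof.* We may take the largest allowed $w$. It is $O(\theta^{3/4}\sqrt{\ln\theta})$. Split the classes into $G=\theta^{4/5}$ families of $\theta^{1/5}$ classes, and split $[0,1]$ into $\phi$ equal cells. Each family assigns each product to an independent uniform cell. Every class draws its utilities uniformly in the cells assigned by its family. Once the assignment is fixed, the classes are $\phi$-smooth.

Fix $W$ and a family. For $p\in W$, let $k_p$ be the number of products of $W$ in the cell of $p$, and let $X=\sum_{p\in W}\ln k_p$. Since $k!\le k^k$, the family can order $W$ in at most $e^X$ ways. By Jensen's inequality, $\mathbb EX\le w\ln(1+w/\phi)$. So $X>\frac1{10}\ln\theta$ has probability at most $1/16$.

This happens for at least half of the families with probability at most $2^G16^{-G/2}=2^{-G}$. There are at most $n^w=2^{o(G)}$ sets $W$. Also, by Chernoff's bound, with probability $1-o(1)$ every family has at least $\theta^{3/2}/2$ products in its top cell. We fix an assignment that has this last property and in which, for every $W$, at least half of the families have at most $\theta^{1/10}$ possible orders of $W$.

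The favorites of a class form a uniform $r$-subset of its top cell. There are at most $\theta^{6/5}$ pairs of classes within families, and each pair shares a favorite with probability at most $2r^2\theta^{-3/2}$. So with probability $1-o(1)$, the favorite sets are disjoint within every family.

One recommendation then serves at most $r$ classes of a family. In at least half of the families, at most $r\theta^{1/10}$ of the $\theta^{1/5}$ classes are served. The failure probability is at least $1/2-o(1)$. $\square$

At $\phi=\theta^{3/2}$, one round therefore requires every user to sort $\Omega(\theta^{3/4})$ products. On the same classes, Corollary 1 with $\gamma=1/5$ asks only $O(\ln\theta)$ comparisons of each user outside the committee.

## 6 Conclusion

Short common subsequences are enough to serve every user with logarithmically many comparisons and at most one committee member per class. Two questions remain. Our matching lower bound needs a polynomially small failure probability, and we have not determined the exact cost when $\eta$ is constant and $\gamma$ tends to 0. Also, members still sort the whole witness set, which is large when the perturbation is very small. It would be useful to share that work among the users of a class.

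## 7 Appendix

The proof of Lemma 1 starts from an observation of Ergün et al. [11]: the entries that a binary search finds correctly form a sorted subsequence. We apply it in a random search tree [18], where the independence of records gives a product bound. Records under random priorities are also used to produce common subsequences in [19].

*Proof (of Lemma 1).* Name the products $1,\dots,w$ in the order $\rho$. Let $E$ be the set of pairs on which at least one of $\sigma,\tau$ disagrees with $\rho$. Put $h(\{x,y\})=\ln(1+1/|x-y|)$. By Definition 4,
$$\sum_{e\in E}h(e)\le(d_\rho(\sigma)+d_\rho(\tau))\ln w!\le(d_\rho(\sigma)+d_\rho(\tau))\,w\ln w. \tag{4}$$

Draw $U_1,\dots,U_w$ independently and uniformly in $[0,1]$. Say that $y\ne x$ is an *ancestor* of $x$ if $U_y$ is the smallest value on the interval between $x$ and $y$, ends included. Say that $x$ *survives* if it has no ancestor $y$ with $\{x,y\}\in E$.

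*The survivors form a common subsequence.* Let $x<y$ survive, and let $z$ minimize $U$ on $[x,y]$. If $z\in\{x,y\}$, then one of $x,y$ is an ancestor of the other, so $\{x,y\}\notin E$. Otherwise $z$ is an ancestor of both, so $\sigma$ and $\tau$ both put $x$ before $z$ and $z$ before $y$. In every case, both orders put $x$ before $y$.

*Many products survive.* Fix $x$. The product $x+k$ is an ancestor of $x$ exactly when $U_{x+k}$ is the smallest of $U_x,\dots,U_{x+k}$. The rank of $U_{x+k}$ among these $k+1$ values is uniform, and these ranks are independent for $k=1,2,\dots$. Let $A^+$ be the event that $x$ has no ancestor $y>x$ with $\{x,y\}\in E$. Then
$$\Pr[A^+]=\prod_{y>x,\ \{x,y\}\in E}\frac{y-x}{y-x+1}=\exp\Big(-\sum_{y>x,\ \{x,y\}\in E}h(\{x,y\})\Big).$$
The symmetric formula holds for the event $A^-$ defined by the ancestors $y<x$.

Given $U_x$, the events $A^+$ and $A^-$ are independent. Their conditional probabilities are non-increasing in $U_x$, because raising $U_x$ can only add ancestors of $x$. Two non-increasing functions of one random variable are nonnegatively correlated. Hence
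$$\Pr[x\text{ survives}]\ge\Pr[A^+]\Pr[A^-]=\exp\Big(-\sum_{e\in E,\ x\in e}h(e)\Big).$$

We sum over $x$ and use the convexity of the exponential. Each pair is counted at its two ends, so
$$\operatorname{lcs}(\sigma,\tau)\ge\sum_x\Pr[x\text{ survives}]\ge w\exp\Big(-\frac2w\sum_{e\in E}h(e)\Big).$$
Together with (4), this proves the lemma. $\square$

*Proof (of Lemma 2).* As in the Erdős–Szekeres argument, color each product by the length of the longest common subsequence that ends at it. At most $\ell$ colors are used, and two products of one color are ordered oppositely by $\sigma$ and $\tau$. A subset that they order identically therefore has distinct colors.

The $\ell$ color classes, some possibly empty, have average size 2. By Maclaurin's inequality, at most $\binom\ell w2^w$ subsets of size $w$ have distinct colors. The probability is thus at most
$$\frac{\binom\ell w2^w}{\binom{2\ell}w}=\prod_{i=0}^{w-1}\Big(1-\frac i{2\ell-i}\Big)\le e^{-w(w-1)/(4\ell)}.\qquad\square$$
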